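# Hybrid Feedback Control for Global Navigation with the Optimal Deterministic Asymptotic Path-Length Ratio in $n$-Dimensional Sphere Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design a hybrid feedback controller for a velocity-controlled robot among finitely many disjoint balls in $\mathbb R^n$, $n\ge2$. Every maximal solution is collision-free and Zeno-free, has a continuous input, and converges to the target at an exponential rate independent of the obstacles. If the robot starts in the nominal mode at distance $D$ from the target and the radii are at most $R$, its path has length at most
$$\min\Big\{\frac\pi2D,\ \rho_*D+2R\ln\Big(1+\frac DR\Big)\Big\},\qquad \rho_*:=\min_{0<\psi\le\pi}\frac{\psi}{1-\cos\psi}\approx1.38005 .$$
Given a lower bound on the obstacle separations and the target clearance, the controller needs only its position and a short-range sensor. We prove that $\rho_*$ is optimal in every dimension: no deterministic controller with a finite sensing range has a smaller asymptotic ratio to the shortest path. Here "asymptotic" means that $D$ is large compared with $R$, and $R$ is large compared with the sensing range. The logarithmic term also has the optimal order as the range and the separations tend to zero.

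## I. Introduction

### A. Motivation

Cheniouni, Berkane and Tayebi [1] proposed a hybrid controller for $n$-dimensional sphere worlds. Their main theorem gives safety, and convergence of the Zeno-free solutions. A refinement gives continuous inputs and locally optimal maneuvers, in which the robot heads along a tangent to the blocking obstacle and leaves it once the target is visible.

These results do not bound the length of the whole path, and [1] identifies the combination of global stability and path-length optimality among many obstacles as open. A robot that discovers obstacles as it moves cannot always take the shortest path. We therefore determine the best asymptotic ratio it can guarantee, and give a feedback that attains it.

### B. Related Work

Navigation functions give almost global convergence in sphere worlds [2]. Steering along the cone that encloses an obstacle was developed in [3], and yields shortest paths with global stability for a single ball [4]. Globally stabilizing hybrid controllers exist for ellipsoids [5] and for unknown convex obstacles in $\mathbb R^n$ [6]. The latter work also obtains a monotone distance to the target in sphere worlds. Zeno-free uniform global stability among planar discs is proved in [7]. Thus the exclusion of Zeno solutions is not new by itself.

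Path length has been studied in online planning. Following the start–target segment as in Bug2 [8], and passing each ball along the shorter arc, gives the elementary bound $\frac\pi2D$. Papadimitriou and Yannakakis [9] found the optimal asymptotic ratio $3/2$ for planar scenes of unit squares. Rectangles and other convex bodies are treated in [10]. For arbitrary obstacles in dimension at least three, no competitive bound exists [11]. To our knowledge, the optimal ratio for balls was not known in any dimension.

We take the cone-tangent direction and its blending with the nominal direction from [1], [3]. Storing a unit vector to select the plane of motion follows [6]. Our lower bound adapts two devices from [9], [10]: placing obstacles just ahead of the robot, and finding a short offline path by averaging. The minimization defining $\rho_*$ also defines the Goemans–Williamson constant $2\rho_*/\pi$ [12].

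### C. Contributions and Organization of the Paper

- **Stronger navigation theorem.** Under the geometric assumptions of [1], all maximal solutions are safe, Zeno-free and exponentially convergent, with continuous inputs. Those starting in the nominal mode obey a length bound independent of the dimension and the number of obstacles (Theorem 1).
- **Matching lower bound.** The constant $\rho_*$ is the optimal asymptotic ratio among deterministic finite-range controllers, even with unlimited memory and discontinuous inputs (Theorem 2 and Corollary 1).
- **Delayed departure.** After a costly encounter, our robot follows the obstacle beyond the point where the target becomes visible. This gives up local optimality of that departure. Without the delay, the ratio is at least $\pi/2$ (Proposition 1).

Sections II and III set up the problem. Section IV gives the controller and the results, and Section V discusses sensing. Proofs are in the Appendix.

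## II. Notations and Preliminaries

We write $\mathcal B(c,r)$ for a closed ball, $\angle(\cdot,\cdot)\in[0,\pi]$ for the angle between vectors, and $\operatorname{sat}(v):=\min\{1,\max\{0,v\}\}$. The *polar angle* of a point $y$ with respect to $\mathcal B(c,r)$ is $\angle(c,y-c)$.

We use hybrid systems $\dot\xi=\mathrm F(\xi)$, $\xi\in\mathcal F$, and $\xi^+\in\mathrm J(\xi)$, $\xi\in\mathcal J$, in the sense of [13]. The *hybrid basic conditions* hold if $\mathcal F,\mathcal J$ are closed, $\mathrm F$ is continuous on $\mathcal F$, and $\mathrm J$ is nonempty, locally bounded and outer semicontinuous on $\mathcal J$.

**Fact 1** ([13, Prop. 6.10]). Suppose the basic conditions hold and $\mathrm F(\xi)$ lies in the tangent cone of $\mathcal F$ at every $\xi\in\mathcal F\setminus\mathcal J$. Then a nontrivial solution starts at each point of $\mathcal F\cup\mathcal J$. Every maximal solution is complete, escapes in finite time, or jumps out of $\mathcal F\cup\mathcal J$.

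For $\lambda\in[0,1]$, define
$$\rho(\lambda):=\min_{0<\psi\le\pi}\ \frac{\psi}{1-\cos\psi}\cdot\frac{1+\lambda+\sqrt{1+\lambda^2+2\lambda\cos\psi}}2. \tag{1}$$

**Lemma 1.**

i) The function $\rho$ is nondecreasing, and $\rho_*+\lambda/50\le\rho(\lambda)\le\min\{\pi/2,\ \rho_*(1+\lambda/2)\}$.

ii) Let $\ell=\|c\|>r>0$, and let $\eta(\psi):=\sqrt{\ell^2+r^2+2\ell r\cos\psi}$ be the norm of a point of $\partial\mathcal B(c,r)$ with polar angle $\psi$. Then
$$g(\psi):=r\psi+\rho(r/\ell)\,\eta(\psi)$$
attains its minimum over $[0,\pi]$ both at $0$ and at some $\psi_e>0$.

*Proof.* See Appendix A.

## III. Problem Formulation

The robot obeys $\dot x=u$ in $\mathbb R^n$, $n\ge2$, and the target is the origin. The obstacles are $\mathcal O_k=\mathcal B(c_k,r_k)$, $k\in\mathbb I=\{1,\dots,b\}$. The free space $\mathcal X$ is the complement of the union of their interiors. As in [1], we make the following assumption.

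**Assumption 1.** The obstacles are pairwise disjoint and do not contain the origin.

We seek a safe, globally convergent feedback with continuous input and the smallest worst-case path length $L$.

To compare controllers, fix a start $x_0$ with $\|x_0\|=D$. Let $\mathcal W(D,R,s)$ consist of all finite, possibly empty, families of balls of radius at most $R$ that lie at distance at least $s>0$ from one another, from $x_0$ and from the origin. For such a world $W$, let $L_{\rm opt}(W)$ be the length of a shortest free path from $x_0$ to the origin.

A *strategy of range $s$* assigns to each $W\in\mathcal W(D,R,s)$ a nonempty set $\Sigma(W)$ of continuous free paths that start at $x_0$ and converge to the origin. It must satisfy the following causality condition.

> **(C)** If $x\in\Sigma(W)$, $W\cup\{\mathcal O\}\in\mathcal W(D,R,s)$, and $\operatorname{dist}(x(t),\mathcal O)>s$ on $[0,T]$, then some path in $\Sigma(W\cup\{\mathcal O\})$ agrees with $x$ on $[0,T]$.

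Every safe, convergent, deterministic controller that is unaffected by obstacles it has not yet approached within distance $s$ defines such a strategy. It may know $D,R,s$ and remember everything. We allow sets of paths because hybrid solutions need not be unique. The *asymptotic ratio* of a controller is
$$C:=\sup_{R>0}\ \limsup_{D\to\infty}\ \sup_{W\in\mathcal W(D,R,s)}\ \sup_{x\in\Sigma(W)}\frac{L(x)}{L_{\rm opt}(W)}. \tag{2}$$

## IV. Main Results

### A. Control design

Choose $\gamma>0$. Choose $\delta>0$ so that the balls $\mathcal B(c_k,r_k+\delta)$ still satisfy Assumption 1. Put
$$\ell_k=\|c_k\|,\quad a_k=c_k/\ell_k,\quad \lambda_k=r_k/\ell_k,\quad \rho_k=\rho(\lambda_k),\quad \bar h_k=\sqrt{\ell_k^2-r_k^2}.$$

The state is $\xi=(x,k,m,e,z)\in\mathbb R^n\times\mathbb I\times\{0,1\}\times\mathbb S^{n-1}\times\mathbb R$. Here $k$ selects the obstacle, $m$ the mode, and $e$ the plane of motion. These three variables are constant during flows, while
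$$\begin{aligned}\dot x=u(\xi)&:=\gamma\big(-\cos\chi\,I_n+\sin\chi\,(ea_k^\top-a_ke^\top)\big)x,\\ \dot z&=m\gamma\|x\|(1-\rho_k\cos\chi).\end{aligned} \tag{3}$$
Thus $u$ is the nominal input $-\gamma x$ turned through a steering angle $\chi$, specified below.

*1) Sets definition.* On the layer $\mathcal L_k:=\{x: r_k\le\|x-c_k\|\le r_k+\delta\}$, let
$$\theta_k(x)=\arcsin\frac{r_k}{\|x-c_k\|},\quad \beta_k(x)=\angle(c_k-x,-x),\quad \omega_k(x)=\angle(c_k,x).$$
The steering angle $\nu_k:=\theta_k-\beta_k$ makes the velocity tangent to the cone enclosing $\mathcal O_k$. Define
$$\begin{aligned}\mathcal A_k&:=\{x\in\mathcal L_k:\nu_k(x)\ge0\},\\ \mathcal E_k&:=\{x:\|x-c_k\|=r_k+\delta,\ \|x\|\le\bar h_k\},\\ N_k(x)&:=\{e\in\mathbb S^{n-1}: e\perp a_k,\ x\in\mathbb Ra_k+\mathbb R_{\ge0}e\}.\end{aligned}$$
The *active region* $\mathcal A_k$ is the closed part of the layer shadowed from the target by $\mathcal O_k$, and $\mathcal E_k$ is the *exit set*. The set $N_k(x)$ is a singleton unless $x\in\mathbb Ra_k$.

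*2) Motion-to-destination mode ($m=0$).* Here $\chi=0$, and
$$\mathcal F_0:=\Big\{\xi: m=z=0,\ x\in\overline{\mathcal X\setminus\textstyle\bigcup_i\mathcal A_i}\Big\},\qquad \mathcal J_0:=\Big\{\xi:m=z=0,\ x\in\textstyle\bigcup_i\mathcal A_i\Big\}.$$

*3) Obstacle-avoidance mode ($m=1$).* Let $\bar\chi_k=\arccos(1/\rho_k)$ and $\bar\omega_k=\arcsin(\lambda_k/\rho_k)$. Set
$$\begin{aligned}\chi&=\alpha_k(x)\max\{\nu_k(x),-\varphi_k(x,z)\},\\ \alpha_k(x)&=\operatorname{sat}\big(2(r_k+\delta-\|x-c_k\|)/\delta\big),\\ \varphi_k(x,z)&=\bar\chi_k\operatorname{sat}\big(\min\{1+3z/\delta,\ \omega_k(x)/\bar\omega_k\}\big),\end{aligned} \tag{4}$$
and
$$\mathcal F_1:=\{\xi:m=1,\ x\in\mathcal L_k,\ e\in N_k(x)\},\qquad \mathcal J_1:=\{\xi\in\mathcal F_1:x\in\mathcal E_k\}.$$
The variable $z$ is a *debt*: the length traveled in the current maneuver, minus $\rho_k$ times the decrease of $\|x\|$. The term $\varphi_k$ keeps the robot on the obstacle until this debt is repaid.

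*4) Operation mode switching scheme.* The jumps are
$$\xi^+\in\begin{cases}\{(x,i,1,e',0):e'\in N_i(x)\},&\xi\in\mathcal J_0,\ x\in\mathcal A_i,\\ \{(x,k,0,e,0)\},&\xi\in\mathcal J_1.\end{cases} \tag{5}$$
Let $\mathcal F=\mathcal F_0\cup\mathcal F_1$, $\mathcal J=\mathcal J_0\cup\mathcal J_1$ and $\mathcal K=\mathcal F\cup\mathcal J$. Every state in $\mathcal K$ has $x\in\mathcal X$. Conversely, every $x\in\mathcal X$ is an admissible start with $m=z=0$ and arbitrary $k,e$.

### B. Safety, stability and path-length analysis

We first establish well-posedness.

**Lemma 2.** The system (3)–(5) satisfies the hybrid basic conditions. Every maximal solution from $\mathcal K$ is complete and remains in $\mathcal K$, and $\|x\|$ is nonincreasing along it.

*Proof.* See Appendix B.

The next lemma is the main estimate.

**Lemma 3.** From any state in $\mathcal F_1$ with $\|x\|=h_{\rm in}$, every maximal solution jumps to $m=0$ in finite time. Let $h_{\rm out}$ be the value of $\|x\|$ at that jump. The length traveled until then is at most
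$$\rho_k(h_{\rm in}-h_{\rm out})+\tfrac\pi2h_{\rm in}.$$
If initially $x\in\mathcal A_k$ and $z=0$, it is at most $\rho_k(h_{\rm in}-h_{\rm out})$.

*Proof.* See Appendix C.

**Theorem 1.** Under Assumption 1, consider any maximal solution of (3)–(5) from $\mathcal K$. Let $D=\|x(0,0)\|$ and $R\ge\max_kr_k$.

i) The solution is complete, remains in $\mathcal K$, and has at most $2b$ jumps.

ii) It satisfies $\|x(t,j)\|\le D\min\{1,\pi\exp(-\gamma t/\pi)\}$. The compact set $\{\xi\in\mathcal K:x=0\}$ is globally asymptotically stable.

iii) The input applied during flows is a continuous function of $t\in[0,\infty)$.

iv) If $m(0,0)=0$, the path length satisfies
$$L\le\rho\big(\max_k\lambda_k\big)D\le\frac\pi2D\qquad\text{and}\qquad L\le\rho_*D+2R\ln\Big(1+\frac DR\Big).$$

*Proof.* See Appendix D.

### C. Optimality

The following lower bound applies to all strategies of Section III.

**Theorem 2.** For every $\varepsilon>0$ there is a number $Q$ with the following property. Let $n\ge2$, $R\ge Qs$ and $D\ge2R$. For every strategy of range $s$, there are $W\in\mathcal W(D,R,s)$ and $x\in\Sigma(W)$ such that
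$$L(x)\ge(\rho_*-\varepsilon)D+\frac R{400}\ln\Big(1+\frac D{2R}\Big),\qquad L_{\rm opt}(W)\le D+5\sqrt{RD}.$$

*Proof.* See Appendix E.

Section V shows that (3)–(5) with $\delta=s/3$ is a strategy of range $s$. Since $L_{\rm opt}\ge D$, the two theorems give the following.

**Corollary 1.** For every $n\ge2$ and $s>0$, the smallest asymptotic ratio (2) is $\rho_*$, and (3)–(5) attains it. Moreover, let $L^\star(D,R,s)$ be the infimum over strategies of the worst-case path length. For $D\ge2R$,
$$\frac R{400}\ln\Big(1+\frac D{2R}\Big)\le\liminf_{s\to0}(L^\star-\rho_*D)\le\limsup_{s\to0}(L^\star-\rho_*D)\le2R\ln\Big(1+\frac DR\Big).$$

Setting $\varphi_k\equiv0$ in (4) makes the robot leave each obstacle at the tangent point, which is the departure rule of [1]. That rule is strictly worse.

**Proposition 1.** With $\varphi_k\equiv0$ and $\delta=s/3$, the asymptotic ratio (2) of the controller is at least $\pi/2$.

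*Proof.* See Appendix F.

The reason is that small obstacles can be placed in the way of a robot that has left a ball, but not of one that is following its surface.

## V. Sensor-Based Implementation

Suppose the world belongs to $\mathcal W(D,R,s)$ with $s$ known, and take $\delta=s/3$. The dilated balls then satisfy Assumption 1. Outside the layers, the input is $-\gamma x$.

When the robot enters $\mathcal L_k$, an ideal sensor of range $s$ sees an open patch of $\partial\mathcal O_k$ around the nearest point. No other obstacle can hide this patch, because none meets $\mathcal B(c_k,r_k+\delta)$. The patch determines $c_k$ and $r_k$, as in [1, Sec. V], and these are stored until the robot leaves the layer.

The controller uses no other obstacle data, and does not need $R$ or $b$. In particular, adding a ball whose layer has not been met leaves the past solution valid, and that solution extends to a complete one. Hence (C) holds.

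## VI. Conclusion

A two-mode hybrid feedback gives safe, Zeno-free and exponentially convergent navigation in sphere worlds, with continuous inputs. It attains the optimal asymptotic ratio $\rho_*$ for deterministic finite-range navigation in every dimension. When radii comparable to $D$ are allowed, our results only place the optimal ratio in $[\rho_*,\pi/2]$. Randomized controllers and measurement noise are not treated here.

## Appendix

### A. Proof of Lemma 1

**Item i).** The derivative of $\psi/(1-\cos\psi)$ has the sign of $\tan(\psi/2)-\psi$. The function therefore decreases up to $\psi_*\approx2.3311$ and then increases. Note that $2\pi/3<\psi_*<5\pi/6$.

The square root in (1) is $1$-Lipschitz in $\lambda$. So the second factor is nondecreasing in $\lambda$, and it equals $1$ at $\lambda=0$. This proves monotonicity.

Taking $\psi=\pi$ gives $\rho(\lambda)\le\pi/2$. At $\psi=\psi_*$ the square root is at most $1$, because $\cos\psi_*<-1/2$. This gives $\rho(\lambda)\le\rho_*(1+\lambda/2)$.

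The square root is at least $1+\lambda\cos\psi$. For $\psi\le5\pi/6$, the product in (1) is thus at least $\rho_*(1+0.06\lambda)$. For $\psi\ge5\pi/6$, its first factor exceeds $1.402>\rho_*+1/50$. The lower bound follows.

**Item ii).** Since $\eta(0)^2-\eta(\psi)^2=2\ell r(1-\cos\psi)$, the expression minimized in (1) equals $r\psi/(\eta(0)-\eta(\psi))$. Hence $g(\psi)\ge g(0)$, with equality at a minimizer $\psi_e$ of (1). ∎

### B. Proof of Lemma 2

The map $N_k$ has nonempty values and a closed graph, the sets $\mathcal A_k,\mathcal E_k$ are closed, and (4) is continuous. The basic conditions follow. Also $\mathrm J(\mathcal J)\subset\mathcal K$.

Consider mode $1$, fix $k,e$, and drop the index $k$. The position lies in the half-annulus $\mathcal L\cap(\mathbb Ra+\mathbb R_{\ge0}e)$, and $u$ lies in its plane. Put $h=\|x\|$ and $d=\|x-c\|$. The speed is $\gamma h$. With primes denoting arclength derivatives,
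$$h'=-\cos\chi,\qquad h\omega'=\sin\chi,\qquad d'=-\cos(\beta+\chi),\qquad z'=1+\rho h'. \tag{6}$$
By (4),
$$0\le\chi\le\nu\le\pi/2\ \text{ on }\mathcal A,\qquad -\bar\chi\le\chi\le0\ \text{ on }\mathcal L\setminus\mathcal A. \tag{7}$$
So $h$ is nonincreasing in both modes, and finite escape is impossible.

It remains to check the tangent condition of Fact 1. In mode $1$ there are three boundary pieces, which meet orthogonally.

- On $d=r$, we have $\alpha=1$ and $\nu=\pi/2-\beta$. Hence $\pi/2\le\beta+\chi\le\pi$, and $d'\ge0$.
- On $\omega=0$, we have $\varphi=0$. Hence $\chi\ge0$, and $\omega'\ge0$.
- On $d=r+\delta$ outside $\mathcal E$, we have $\chi=0$ and $h^2+d^2>\ell^2$. Hence $\beta<\pi/2$, and $d'<0$.

In mode $0$ outside $\mathcal J_0$, the position constraint is locally $x\in\mathcal X$. If $x\in\partial\mathcal O_i\setminus\mathcal A_i$, then $\beta_i>\pi/2$, so $-x$ points out of $\mathcal O_i$. Fact 1 now gives completeness. ∎

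### C. Proof of Lemma 3

We keep the notation of Appendix B. Let $p(\psi)=c+r(\cos\psi\,a+\sin\psi\,e)$. In the triangle with vertices $0,c,p(\psi)$, we have $\beta=\psi-\omega$ and $\nu=\pi/2-\beta$. The sine rule and differentiation give, along this semicircle,
$$\sin\omega=\lambda\cos\nu,\quad \frac{d\eta}{d\psi}=-r\cos\nu,\quad \frac{d\omega}{d\psi}=\frac{r\sin\nu}\eta,\quad \frac{d\nu}{d\psi}=-\frac{\ell(\ell+r\cos\psi)}{\eta^2}<0. \tag{8}$$
Thus $\nu$ decreases from $\pi/2$ to $-\pi/2$. It vanishes at the tangent point $q=p(\psi_q)$, where $h=\bar h$ and $\omega=\omega_q:=\arcsin\lambda$.

The derivative $dg/d\psi=r(1-\rho\cos\nu)$ is successively positive, negative and positive. So the minimizer $\psi_e$ of Lemma 1 is the point where $\nu=-\bar\chi$. Consequently $\psi_e>\psi_q$, and
$$\nu>-\bar\chi\ \text{ and }\ \omega>\bar\omega\quad\text{at }p(\psi)\text{ for }\psi_q\le\psi<\psi_e. \tag{9}$$

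**Step 1: the robot leaves $\mathcal A$ only through $q$.** The part of the half-annulus with $\omega\le\omega_q$ consists of two closed sets that meet only at $q$. One is $\mathcal A$, on which $h\ge\bar h$ with equality only at $q$. The other lies between the ball and the origin. In particular, $\mathcal A\cap\mathcal E=\varnothing$.

By (6) and (7), $\omega'\le0$ wherever $\omega>\omega_q$. A solution in $\mathcal A$ therefore keeps $\omega\le\omega_q$, and stays in $\mathcal A$ until it reaches $q$. At $q$ we have $h'=-1$, so it never returns to $\mathcal A$.

**Step 2: the length traveled in $\mathcal A$.** For $x\in\mathcal A$, let $p=p(\psi_x)$ be the first point of the ball on the segment from $x$ to the origin. The angle $\psi_x\in[0,\psi_q]$ depends only on $\omega$. Put $\nu_p=\nu(p)$ and
$$V(x):=h-\eta(\psi_x)+r(\psi_q-\psi_x)=:h+f(\omega)\ \ge0.$$
By (8), $df/d\omega=-\|p\|\tan(\nu_p/2)$ for $\omega<\omega_q$. This extends continuously to $\omega_q$, so $f$ is $C^1$ on $[0,\omega_q]$. Using (6) and $1-\cos\chi=\sin\chi\tan(\chi/2)$, we get
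$$V'+1=\frac{\sin\chi}{h}\Big(h\tan\frac\chi2-\|p\|\tan\frac{\nu_p}2\Big). \tag{10}$$

We claim that (10) is nonpositive. At $x$, we have
$$d\sin(\beta+\nu)=r,\qquad d\sin\beta=\ell\sin\omega,\qquad d\cos\beta=h-\ell\cos\omega.$$
With $v=\tan(\nu/2)$, these identities give
$$2hv=(r-\ell\sin\omega)+2\ell v\cos\omega+(r+\ell\sin\omega)v^2. \tag{11}$$
The same equation holds at $p$, with the same $\omega$, and its right side increases with $v\ge0$. Moreover $\nu\le\nu_p$, because
$$\cos\nu_p=\frac{\ell\sin\omega}r=\frac{\sin(\theta-\nu)}{\sin\theta}\le\cos\nu.$$
Hence $h\tan(\nu/2)\le\|p\|\tan(\nu_p/2)$. Since $0\le\chi\le\nu$, the claim follows.

So $V'\le-1$. From $x_1\in\mathcal A$, the robot reaches $q$ after a length of at most $V(x_1)$.

**Step 3: the general bound.** The vector $-q$ is a positive multiple of the forward tangent to the semicircle at $q$. Hence $q^\top(p-q)=\bar hr\sin(\psi_q-\psi_x)\ge0$, and $\|p-q\|\le\|p\|$. An arc of angle at most $\pi$ is at most $\pi/2$ times its chord. Therefore $V(x)\le\frac\pi2\|x\|$.

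Outside $\mathcal A$, (6) and (7) give $h'\le-1/\rho$. With Steps 1 and 2, this proves the first length bound. The speed in the layer is at least $\gamma(\ell-r-\delta)>0$, so the maneuver lasts a finite time. By completeness, it ends with a jump.

**Step 4: repayment of the debt.** Suppose the maneuver starts at $x_1\in\mathcal A$ with $z=0$, and put $\psi_1=\psi_{x_1}$. By (6), $z$ equals the length traveled minus $\rho(h_{\rm in}-h)$. We must show that $z\le0$ just before the jump. By Step 2 and Lemma 1(ii), its value $z_q$ at $q$ satisfies
$$z_q\le g(\psi_q)-g(\psi_1)-(\rho-1)\big(h_{\rm in}-\eta(\psi_1)\big)\le g(\psi_q)-g(\psi_e). \tag{12}$$
After $q$ we have $h'\le-1/\rho$, so $z$ is nonincreasing. We may therefore assume $z_q>0$.

On the relatively open set where $z>0$, $d<r+\delta/2$, $\omega>\bar\omega$ and $\nu>-\bar\chi$, formula (4) gives $\chi=\nu$. There $d'=-\cos\theta\le0$. By (9), the robot thus stays on the sphere, with $\psi'=1/r$, until $z=0$ or $\psi=\psi_e$. No jump is possible on the sphere. Along this arc, (12) gives
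$$z=z_q+g(\psi)-g(\psi_q)\le g(\psi)-g(\psi_e).$$
Hence $z$ reaches zero no later than $\psi_e$, and remains nonpositive afterwards. ∎

### D. Proof of Theorem 1

**Item i).** Completeness and invariance follow from Lemma 2. The set $\mathcal E_k$ meets no active region. So an exit from obstacle $k$ is followed by a flow in mode $0$, after which $\|x\|<\bar h_k$ forever. The robot cannot enter $\mathcal A_k$ again, and each obstacle causes at most two jumps.

**Item iv).** In mode $0$, the length traveled equals the decrease of $h$. Each maneuver starts in some $\mathcal A_k$ with $z=0$. By Lemma 3, its length is at most $\rho_k$ times the decrease of $h$. Summing and using Lemma 1 gives the first bound.

On $\mathcal L_k$ we have $h<2\ell_k$, so $\lambda_k\le2R/h$. Lemma 1 then gives
$$\rho_k-\rho_*\le\min\Big\{\frac15,\frac{\rho_*R}h\Big\}\le\frac{2R}{h+R},$$
where the last step is checked separately for $h\le9R$ and $h\ge9R$. The intervals of $h$ covered by different maneuvers have disjoint interiors. Hence
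$$L\le\int_0^D\Big(\rho_*+\frac{2R}{h+R}\Big)dh=\rho_*D+2R\ln\Big(1+\frac DR\Big).$$

**Item ii).** By item i) and Lemma 3, the solution eventually obeys $\dot x=-\gamma x$, so it converges. Let $\Lambda(t)$ be the length remaining after time $t$. Lemma 3 and item iv), applied from the current state, give $h\le\Lambda\le\pi h$. Thus
$$\dot\Lambda=-\gamma h\le-\gamma\Lambda/\pi.$$
Together with the monotonicity of $h$, this proves the estimate. All states of $\mathcal K$ with $x$ near the origin have $m=z=0$, so global asymptotic stability follows.

**Item iii).** The input is continuous on each flow interval. At an exit, $\alpha_k=0$, so $\chi=0$ on both sides of the jump.

An entry at a time $t>0$ follows a flow in mode $0$. It therefore occurs in $\mathcal A_k\cap\overline{\mathcal X\setminus\mathcal A_k}$. At such a point $\alpha_k=0$ or $\nu_k=0$, and again $\chi=0$ on both sides. ∎

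### E. Proof of Theorem 2

Let $\tau_h$ be the first time at which $\|x\|=h$, with $\tau_0:=\infty$. For a point $y$ of norm $h$, define
$$Z(y,H):=\{y'\in\mathcal B(y,3H):\ h-H+2s\le\|y'\|\le h-2s\}.$$
The path up to $\tau_h$ stays at distance at least $2s$ from this set. By (C), admissible balls can be added inside it while keeping that part of the path.

Fix an integer $M\ge4$, and put $\kappa_j:=\rho_*-2^{-j}-12/M$.

**Lemma 4.** Let $j\ge0$, $h\le D$ and $(2M)^js\le H\le\min\{2R,h\}$. Let $x\in\Sigma(W)$ and $y=x(\tau_h)$. Suppose $Z(y,H)$ is at distance at least $s$ from every ball of $W$.

Then one can add balls inside $Z(y,H)$, with radii summing to at most $H$, to obtain $W'\in\mathcal W(D,R,s)$ and a path in $\Sigma(W')$ that agrees with $x$ up to $\tau_h$. Its length between $\tau_h$ and $\tau_{h-H}$ is at least $\kappa_jH$. If $j\ge1$, this length is at least $\kappa_jH+H^2/(400h)$.

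*Proof.* For $j=0$, add nothing and use $\kappa_0<1$. Let $j\ge1$ and argue by induction.

*Construction.* Add the ball $\mathcal O$ with center $c=(h-H/2)y/h$ and radius $r=H/2-2s$. It lies in $Z(y,H)$, and $y$ has polar angle $0$ with respect to it. Since $H\ge8s$, we have $\lambda:=r/\|c\|\ge H/(4h)$.

Put $w=H/(2M)\ge s$ and $h_i=h-H/2-iw$ for $0\le i\le M$. For $i=0,\dots,M-1$ in turn, let $y_i$ be the position of the current path at $\tau_{h_i}$. If
$$\|y_i-y\|\le2H\quad\text{and}\quad\operatorname{dist}(y_i,\mathcal O)\ge4w, \tag{13}$$
apply the lemma with $(j-1,h_i,w)$ in place of $(j,h,H)$.

This application is allowed. The set $Z(y_i,w)$ lies in $Z(y,H)$. It is at distance at least $w$ from $\mathcal O$, and at least $4s$ from the balls added for earlier indices. The new radii sum to at most $H/2+Mw=H$.

*Length.* If some $\|y_i-y\|>2H$, the length exceeds $2H$ and we are done. Otherwise, let $I\in\{0,\dots,M\}$ be the least index such that (13) holds for all $I\le i<M$. We claim that the length between $\tau_h$ and $\tau_{h_I}$ is at least
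$$\rho(\lambda)\,(H/2+Iw-7w). \tag{14}$$
Radial projection onto $\partial\mathcal O$ does not increase the length of a free path. So reaching polar angle $\psi$ from $y$ costs at least $r\psi$.

If $I=0$, note that $\|y_0\|=\|c\|$, so $y_0$ has polar angle at least $\pi/2$. The length is at least $\pi r/2\ge\rho(\lambda)(H/2-2w)$, which implies (14).

If $I\ge1$, then $y_{I-1}$ is within $4w$ of $\mathcal O$. Its polar angle $\psi$ therefore satisfies $\eta(\psi)\le h_{I-1}+4w$. Since $\eta(0)=h-2s$, Lemma 1(ii) gives
$$r\psi\ge\rho(\lambda)\big(\eta(0)-\eta(\psi)\big)\ge\rho(\lambda)\big(H/2+(I-1)w-4w-2s\big),$$
which again implies (14).

By induction, the rest of the path up to $\tau_{h-H}$ has length at least $\kappa_{j-1}(M-I)w$. We have $\kappa_{j-1}\le\rho(\lambda)\le\pi/2$. Using Lemma 1(i), the total is therefore at least
$$\Big(\frac{\rho(\lambda)+\kappa_{j-1}}2-\frac6M\Big)H\ge\Big(\kappa_j+\frac\lambda{100}\Big)H\ge\kappa_jH+\frac{H^2}{400h}.$$
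This proves Lemma 4.

**The robot's path.** Choose $j\ge1$ and $M\ge4$ with $2^{-j}+12/M\le\varepsilon$, and let $Q=(2M)^j$. Put $N=\lceil D/(2R)\rceil$ and $H=D/N\in[R,2R]$.

Starting from the empty world, apply Lemma 4 with $h=NH,(N-1)H,\dots,H$. The successive sets $Z$ are at least $4s$ apart, so each application is allowed. The final path satisfies
$$L\ge\kappa_jD+\frac H{400}\sum_{i=1}^N\frac1i\ge(\rho_*-\varepsilon)D+\frac R{400}\ln\Big(1+\frac D{2R}\Big).$$

**The shortest path.** The radii sum to at most $D$, so $\sum_k r_k^2\le RD$. Let $Y=\sqrt{RD}$, and fix a unit vector $v\perp x_0$. For $\sigma\in[0,Y]$, consider the polygonal path with vertices $x_0,\ x_0+\sigma v,\ \sigma v,\ 0$.

The balls cover an area of at most $\pi RD$ in the plane of these paths. By averaging over $\sigma$, some middle segment has length at most $\pi Y$ inside the balls.

On that path, replace each maximal piece inside a ball by a shortest arc on its sphere. This multiplies the length of the piece by at most $\pi/2$. The arcs are free because the balls are disjoint. Hence
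$$L_{\rm opt}\le D+2Y+(\pi/2-1)(2+\pi)Y\le D+5Y.\qquad∎$$

### F. Proof of Proposition 1

Lemma 2 and Steps 1–3 of Appendix C remain valid when $\varphi_k\equiv0$. The jump count is also unchanged, so the modified controller is a strategy. It moves straight to the target outside the active regions.

Fix $\mu\in(0,1/10)$ and $M\ge16/\mu^2$. Run the construction of Lemma 4 with $H\le\mu h$, in a fixed plane through $x_0$ and the origin. At each head-on encounter, select the solution with $e$ in this plane on the counterclockwise side.

The robot stays within $\delta<w$ of $\mathcal O$ from its entry until the tangent point. By (13), each new ball is therefore added only after all earlier tangent points have been passed. So every ball is met head-on, and the robot never moves clockwise about the origin.

We claim that the length between $\tau_h$ and $\tau_{h-H}$ is at least $\tilde\kappa_jH$, where
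$$\tilde\kappa_0=1,\qquad \tilde\kappa_j=(1-3\mu)\,\frac{\pi/2+\tilde\kappa_{j-1}}2.$$
The case $j=0$ is clear. For $j\ge1$, we may assume the length is at most $2H$, since $\tilde\kappa_j\le\pi/2$. The path then stays in $\mathcal B(y,2H)$, where $\omega<\pi/2$. Hence $\omega\ge\omega_q$ after the tangent point of $\mathcal O$.

We have $\ell-\bar h\le r^2/\ell\le\mu H/2$. For $i\ge2\mu M$, it follows that $\bar h-h_i\ge\mu H/2$, and
$$\|y_i-c\|^2\ge h_i^2+\ell^2-2h_i\ell\cos\omega_q=r^2+(\bar h-h_i)^2.$$
Thus $\operatorname{dist}(y_i,\mathcal O)\ge\mu^2H/8\ge4w$. So (13) holds for at least $(1-3\mu)M$ indices, each contributing at least $\tilde\kappa_{j-1}w$. Reaching $y_0$ costs at least $\pi r/2\ge(1-\mu)\pi H/4$. Adding these contributions proves the claim.

Now fix $H=2R\ge(2M)^js$. Apply the claim with $h=D,D-H,\dots$, as long as $h\ge H/\mu$. This gives $L\ge\tilde\kappa_j(D-H/\mu)$, while $L_{\rm opt}\le D+5\sqrt{RD}$ as in Appendix E. Hence $C\ge\tilde\kappa_j$.

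As $j\to\infty$, we have $\tilde\kappa_j\to\frac\pi2\cdot\frac{1-3\mu}{1+3\mu}$. Letting $\mu\to0$ completes the proof. ∎

## References

[1] I. Cheniouni, S. Berkane, and A. Tayebi, "Hybrid feedback control for global navigation with locally optimal obstacle avoidance in $n$-dimensional spaces," arXiv:2412.20320.

[2] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Advances in Applied Mathematics*, vol. 11, 1990.

[3] I. Cheniouni et al., "Safe and quasi-optimal autonomous navigation in environments with convex obstacles," arXiv:2308.13425.

[4] I. Cheniouni et al., "Hybrid feedback control for global and optimal safe navigation," arXiv:2402.17038.

[5] S. Berkane, A. Bisoffi, and D. V. Dimarogonas, "Obstacle avoidance via hybrid feedback," arXiv:2102.02883.

[6] M. Sawant, I. Polushin, and A. Tayebi, "N-dimensional convex obstacle avoidance using hybrid feedback control," arXiv:2403.11279.

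[7] X. Zhang, M. Benosman, and J. I. Poveda, "Deadlock-free navigation of unicycles in multi-obstacle environments via vision-based hybrid control," arXiv:2612.17985.

[8] V. J. Lumelsky and A. A. Stepanov, "Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape," *Algorithmica*, vol. 2, pp. 403–430, 1987.

[9] C. H. Papadimitriou and M. Yannakakis, "Shortest paths without a map," *Theoretical Computer Science*, vol. 84, pp. 127–150, 1991.

[10] A. Blum, P. Raghavan, and B. Schieber, "Navigating in unfamiliar geometric terrain," *SIAM Journal on Computing*, vol. 26, 1997.

[11] J. Brown Kramer and L. Sabalka, "Multidimensional online robot motion," arXiv:0903.4696.

[12] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *Journal of the ACM*, vol. 42, 1995.

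[13] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.
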